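# On the Limits of Adaptivity in Zeroth-Order Optimization: Symmetric Short-Memory Optimizers Are Scalar Methods in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dbouk et al. (2026) observed that zeroth-order (ZO) Adam performs like MEAZO, an optimizer that stores one scalar. We prove that this is a general law. Consider any measurable update rule that reads a fixed number of recent Gaussian probes and their noisy finite differences. Suppose it is equivariant and bounded, either entrywise (like Adam) or spectrally (like Muon). We construct a variant of ZO-SGD, with one scalar per parameter block and no vector state, that reproduces the rule's trajectory with the same number of queries. The result holds in the limit of large blocks and small step size $\eta$, for $O(1/\eta)$ steps, on smooth nonconvex stochastic losses with bounded gradients. Entrywise blocks also need delocalized gradients. For one block and full-batch losses, every scale-invariant rule in the class that descends behaves like MEAZO run for at most as many steps. We also prove the equivalence of ZO-Adam and MEAZO as $\beta_2\to1$ with exact function values. Finally, we find how much memory a rule needs to turn its mean update away from the gradient.

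## 1 Introduction

Zeroth-order methods fine-tune large language models using forward passes alone (Malladi et al., 2023). A common way to design one is to feed ZO gradient estimates to a successful first-order optimizer. This has produced ZO versions of Adam, signSGD and Muon (Chen et al., 2019; Liu et al., 2019; Shu et al., 2025; Lang et al., 2026).

Dbouk et al. (2026) questioned this practice. They showed that the expected square of a ZO gradient is nearly constant across coordinates. In their experiments, a single scalar normalizer, MEAZO, matches ZO-Adam. Their calculation concerns one statistic at one iterate. It does not show that the two trajectories agree, or that a better designed optimizer would fare no differently.

We ask whether *any* post-processing of isotropic ZO gradients can do something that scalar step sizes cannot. For symmetric rules with bounded updates and short memory, the answer in high dimension is no. Every such rule follows a diffusion whose drift is a scalar reweighting of the stochastic gradients and whose noise is isotropic on each block (Theorem 4.3). A scalar method, chosen independently of the loss, follows the same diffusion (Theorem 4.4).

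These theorems assume no continuity of the rule and no convexity of the loss. They allow step sizes of order $1/\operatorname{tr}H$, where $H$ bounds the Hessian. This is the scale at which ZO methods lose stability (Song et al., 2026), and the noise there matters as much as the drift. The theorems require some Gaussian noise in the feedback, bounded gradients, and delocalized gradients on entrywise blocks. The feedback noise can be dropped for rules that are Lipschitz in the feedback, including ZO-Adam (Proposition 4.5).

Two scalar coefficients per block therefore summarize an optimizer. They give step size conversions and exact query costs. For example, in the full-batch setting, taking the sign of each ZO gradient multiplies the number of queries by $\pi^2/4$ relative to MEAZO. Our error bounds are asymptotic statements and are not numerically small at practical sizes.

## 2 Problem Setup and Notation

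**Notation.** The symbols $c,C>0$ denote absolute constants that may change between lines. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_B^2=x^\top Bx$.

**Setup.** We minimize $F(x)=\mathbb E_\xi f(x;\xi)$ over $\mathbb R^d$.

**Assumption 2.1 (Smoothness and bounded gradients).** There is $H\succeq0$ with $\|H\|_{\rm op}\le1$ such that, for all $x,y,w,\xi$,
$$|\langle\nabla f(x;\xi)-\nabla f(y;\xi),w\rangle|\le\|x-y\|_H\|w\|_H,\qquad\|\nabla f(x;\xi)\|\le1 .$$

After rescaling, $H=I$ gives the usual $L$-smooth, $G$-Lipschitz setting. We compare trajectories in $\|\cdot\|_H$. This controls the loss: if $F^*=\inf F$ is finite, then $\sqrt{F-F^*}$ is $2^{-1/2}$-Lipschitz in this seminorm.

**ZO Optimization.** Step $t$ draws a fresh minibatch $\xi_t$, a probe $u_t\sim\mathcal N(0,I_d)$ and a private random seed $\theta_t$.

**Assumption 2.2 (Feedback).** For some $\nu\in(0,1]$ and $\varepsilon>0$ with $\varepsilon\operatorname{tr}H\le1$, the optimizer observes $z_t=(u_t,\Delta_t,\theta_t)$, where
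$$\Delta_t=\frac{f(x_t+\varepsilon u_t;\xi_t)-f(x_t-\varepsilon u_t;\xi_t)}{2\varepsilon}+\nu\chi_t$$
and the $\chi_t$ are independent standard normal variables.

**Blocks.** The parameters are split into blocks of sizes $d_k\ge3$, and $d_*=\min_kd_k$. Each block has one of two types.

- An *entrywise* block has the signed permutations as symmetries, and norm $\|x_k\|_\infty$.
- A *spectral* block is an $m_k\times n_k$ matrix with $n_k\ge\max(m_k,3)$. Its symmetries are $X\mapsto PXQ^\top$ with $P\in O(m_k)$ and $Q\in SO(n_k)$. Its norm is $\|X\|_{\rm op}/\sqrt{n_k}$.

Let $\mathcal G$ be the product of these groups and $\|x\|_\star$ the largest block norm, so $\|x\|^2\le d\|x\|_\star^2$. We write $|g|_\infty$ for the largest $|g_i|$ over entrywise blocks, or $0$ if there are none. A matrix is *block scalar* if it is block diagonal and a multiple of the identity on each block. An element $R\in\mathcal G$ acts on observations by $Rz=(Ru,\Delta,\theta)$.

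**Definition 2.3 (Symmetric rule).** A symmetric rule with window $M$ and bound $K$ is a measurable map $\Phi(z_1,\dots,z_M)\in\mathbb R^d$ such that $\|\Phi\|_\star\le K$ and
$$\Phi(Rz_1,\dots,Rz_M)=R\,\Phi(z_1,\dots,z_M)\quad\text{for all }R\in\mathcal G.$$
A *run* of the rule is
$$x_{t+1}=x_t-\eta(\Phi_t+r_t),\qquad\Phi_t=\Phi(z_{t-M+1},\dots,z_t)\quad(t\ge M).$$
For $t<M$, $\Phi_t$ is any equivariant function of $z_0,\dots,z_t$ with the same bound. The remainder $r_t$ is a function of the history with $\mathbb E\|r_t\|^2\le\delta^2$.

With their averages truncated to $M$ steps, Adam (for $\beta_1^2<\beta_2$), RMSProp, signSGD and Lion are entrywise rules. Muon and Shampoo, scaled by $\sqrt{n_k}$, are spectral rules. The remainder lets us treat untruncated averages as well.

## 3 Symmetry and Zeroth-order Updates

We first study one update. Fix gradients $G=(g_1,\dots,g_M)$ with $\|g_j\|\le1$. Let $\mathbb P_G$ be the law of independent observations with $\Delta_j=\langle g_j,u_j\rangle+\nu\chi_j$. Set
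$$v_j=\|g_j\|^2+\nu^2,\qquad h_j=\frac{g_j}{\sqrt{v_j}},\qquad\omega=d_*^{-1/2}+\max_j|h_j|_\infty^2,\qquad\lambda=2\log\frac2{\nu^2}.$$
Write $s=(\Delta_j,\theta_j)_{j\le M}$ for the scalar part of the window. Let $\mathbb E_U$ integrate over independent Gaussian probes with $s$ held fixed, and define
$$A_j(s)=\mathbb E_U[\Phi\,u_j^\top].$$
By symmetry $A_j(s)$ is block scalar. By Bessel's inequality, $\sum_jA_j^2\preceq K^2I$.

**Theorem 3.1 (Mean update).** If $\lambda M\omega\le c$, then every symmetric rule satisfies
$$\Big\|\mathbb E_G\Phi-\sum_{j=1}^M\mathbb E[A_j(s)\Delta_j]\frac{g_j}{v_j}\Big\|\le CK\sqrt M\,\sqrt{M\omega\,d/d_*}.$$

The sum has norm at most $K\sqrt M$, and its coefficients depend on the gradients only through their norms. On that scale, for one block and $\lambda M\omega\ll1$, no rule can precondition the gradient. The next result locates the point where this stops being true.

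**Proposition 3.2 (Memory thresholds).** Suppose there is one block and $g_1=\dots=g_M=g$.

(a) If the block is entrywise, then for every $M$ there is a scalar $\alpha$, depending on $g$ and the rule, such that
$$|\mathbb E_G\Phi_i-\alpha g_i|\le CK\big(\sqrt M\,|g_i|/\nu\big)^3\quad\text{for all }i.$$

(b) Let $\nu=K=1$. There are a unit vector $g$ and a rule whose mean update is at distance at least $c\sqrt M$ from the line $\mathbb Rg$, in each of two cases:

- an entrywise block with $d$ even, $|g|_\infty\le2/\sqrt d$ and $M=Cd$;
- a square spectral block with $M=C\sqrt d$.

For constant $\nu$, a spectral rule therefore needs order $\sqrt d$ probes in memory before it can precondition. An entrywise rule needs order $d$ when $|g|_\infty=O(d^{-1/2})$. Both orders are attained. The proofs are in Appendices C.1 and C.2.

**Remark 3.3.** Some noise or regularity is necessary. If $g$ has rational entries, then $u$ and the exact value $\langle g,u\rangle$ determine $g$ almost surely. A symmetric rule with $M=1$ could then output $\operatorname{sign}(g)$.

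## 4 Scalar Equivalence

**Intuition.** Split an update into its linear part $\sum_jA_ju_j$ and the rest. By Theorem 3.1, the rest contributes almost no drift. By symmetry, it should add only isotropic noise, which a scalar method can generate for itself.

**Coefficients.** Let $\mathbb P^x$ be the law of i.i.d. observations with $\Delta=\langle\nabla f(x;\xi),u\rangle+\nu\chi$. Let $\mathbb P^x_0$ have the same feedback values and seeds, with the probes redrawn independently.

**Definition 4.1.** Put $\psi_x(y)=\sum_j\mathbb E^x[A_j(s)\mid\Delta_j=y]$. The *drift* and *noise* of the rule are
$$b(x)=\mathbb E^x[\psi_x(\Delta)u]=\mathbb E^x\Big[\frac{\psi_x(\Delta)\,\Delta\,\nabla f(x;\xi)}{\|\nabla f(x;\xi)\|^2+\nu^2}\Big],\qquad\Sigma(x)=\sum_{|l|<M}\mathbb E^x_0[\Phi_0\Phi_l^\top],$$
where $(\Phi_l)$ is the stationary sequence of updates.

**Proposition 4.2.** Under Assumption 2.1, $\Sigma(x)$ is block scalar, $\|b(x)\|\le MK$, and
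$$\mathbb E^x[\psi_x(\Delta)^2]\preceq\Sigma(x)\preceq2MK^2I.$$
Both $b$ and $\Sigma^{1/2}$ (in operator norm) are Lipschitz with respect to $\|\cdot\|_H$, with constant $5KM^{3/2}/\nu$.

Thus the memoryless scalar update $\psi_x(\Delta)u$ has the same drift as the rule and no more noise.

### 4.1 Theoretical Guarantees

Let $\eta\le1$ satisfy $\eta\operatorname{tr}H\le1$. A constant factor in $\eta$ can be moved into $K$. Fix $\tau\ge1$ and $T=\lfloor\tau/\eta\rfloor$, and define
$$\mu=\max_{t\le T}\mathbb E|\nabla f(x_t;\xi_t)|_\infty^2,\qquad\gamma=\eta+\varepsilon\operatorname{tr}H+\delta+\frac d{d_*}\big(d_*^{-1/2}+\mu\big),$$
$$S=\max\{2,M,K,1/\nu,\tau\}.$$
The high-dimensional limit is $\gamma\to0$. The delocalization parameter $\mu$ is measured along the run only, and it vanishes when all blocks are spectral. For nonnegative losses, $\mu\le2\max_iH_{ii}\cdot\max_t\mathbb EF(x_t)$.

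**Theorem 4.3 (Universality).** Let Assumptions 2.1 and 2.2 hold, with $\gamma\le1$. Let $\tilde b$ and the block scalar $\tilde\sigma$ be $\Lambda$-Lipschitz with respect to $\|\cdot\|_H$, and uniformly within $\varrho\le1$ of $b$ and $\Sigma^{1/2}$. The run can be coupled with the solution of
$$dX_s=-\tilde b(X_s)\,ds+\sqrt\eta\,\tilde\sigma(X_s)\,dW_s,\qquad X_0=x_0,$$
so that
$$\max_{t\le T}\mathbb E\|x_t-X_{\eta t}\|_H^2\le e^{C(1+\Lambda^2)\tau}\big(S^C\gamma^{1/15}+\varrho^2\big).$$

By Proposition 4.2, one may always use the exact coefficients and $\varrho=0$.

A *scalar method* has the form $x_{t+1}=x_t-\eta\,c_tu_t$. Here $c_t$ is block scalar and is computed from recent feedback values and private randomness. Such a method stores no vector other than $x_t$. The following is our main result.

**Theorem 4.4 (Scalar twin).** For every $S$ and $\epsilon>0$ there are $n$ and $\gamma_0>0$, independent of the dimension, with the following property. Every symmetric rule with $M,K\le S$ has a scalar method that uses the last $n$ feedback values and does not depend on the loss. Whenever Assumptions 2.1 and 2.2 hold with $1/\nu,\tau\le S$ and $\gamma\le\gamma_0$, the run $(x_t)$ of the rule and the run $(x'_t)$ of the scalar method from the same point can be coupled so that
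$$\max_{t\le T}\mathbb E\|x_t-x'_t\|_H^2\le\epsilon.$$

This comparison holds separately for each loss. In this regime, no problem favors the rule over its scalar twin.

**Proposition 4.5 (Exact function values).** Suppose the run receives the finite differences without noise, and that every $\Phi_t$ satisfies
$$\|\Phi_t(u,\Delta,\theta)-\Phi_t(u,\Delta',\theta)\|_\star\le K\big(1+\max_j\|u_j\|_\star\big)\max_j|\Delta_j-\Delta_j'|.$$
Then Theorem 4.3 holds with the coefficients computed at any $\nu\in(0,1]$, after two changes. Replace $S$ by $\max(S,\log d)$, and add $\nu^2\big(2MK\tau\log(2d/\nu)\big)^C$ to $\varrho^2$, taking $K\ge1$.

### 4.2 Consequences for MEAZO

With one probe per step, MEAZO uses the update $\Delta_tu_t/(\sqrt{\hat V_t}+\zeta)$. Here $\hat V_t$ is the bias-corrected exponential average of $\Delta_t^2$ with decay $\beta_2$.

**Corollary 4.6 (MEAZO is fastest among scale-invariant rules).** In the setting of Theorem 4.3, suppose there is one block and $\|\nabla f(x;\xi)\|$ does not depend on $\xi$, as for a full-batch loss. Put $v=\|\nabla f(x;\xi)\|^2+\nu^2$.

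(a) There are scalar functions $\alpha,\sigma$ with $b=\alpha(v)\nabla F$, $\Sigma=\sigma(v)^2I$ and $\alpha(v)^2v\le\sigma(v)^2$.

(b) Suppose $\Phi$ is unchanged when all feedback values are multiplied by a positive number. Then $a=\alpha(v)\sqrt v$ and $\sigma$ are constants. If $a>0$, put $\mathrm{eff}=a^2/\sigma^2\le1$. For each $\epsilon>0$ there are $\beta_2$, $\zeta$, a truncation window and $\gamma_0$, depending only on $S,a,\epsilon$, such that for $\gamma\le\gamma_0$ some coupling satisfies
$$\max_{t\le T}\mathbb E\big\|x_t-x^{\rm MEAZO}_{\lfloor\mathrm{eff}\cdot t\rfloor}\big\|_H^2\le\epsilon,$$
where MEAZO uses step size $\eta\sigma^2/a$.

Part (a) says that $v$, the scalar MEAZO tracks, determines the coefficients of every symmetric rule.

| Update | $a$ | $\sigma$ | Efficiency |
|---|---|---|---|
| $\operatorname{sign}(\Delta u)$ | $2/\pi$ | $1$ | $4/\pi^2\approx0.41$ |
| $\sqrt n\operatorname{polar}(\Delta u)$ on an $n\times n$ block, $n\to\infty$ | $\frac8{3\pi}\sqrt{2/\pi}$ | $1$ | $128/(9\pi^3)\approx0.46$ |

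The next result allows arbitrary minibatch noise and needs neither feedback noise nor truncation.

**Corollary 4.7 (ZO-Adam is MEAZO).** Fix $\beta_1\in[0,1)$, $\zeta\in(0,1]$, $\tau\ge1$ and $c_0>0$. Run bias-corrected ZO-Adam and MEAZO with exact function values and the same $x_0,\eta,\beta_2,\zeta$. Consider problems satisfying Assumption 2.1 with $d\to\infty$, $\eta\operatorname{tr}H\le1$ and $\eta+\varepsilon\operatorname{tr}H+\mu\le d^{-c_0}$, where $\mu$ refers to ZO-Adam. For $\beta_2$ close enough to $1$, there are couplings with
$$\limsup_{d\to\infty}\ \max_{t\le T}\ \mathbb E\|x^{\rm Adam}_t-x^{\rm MEAZO}_t\|_H^2\le C_{\zeta,\tau}\sqrt{1-\beta_2}.$$

The proofs for this section are in Appendices C.3 to C.7.

## 5 Comparison with Reported Experiments

We ran no new experiments. Corollary 4.7 predicts that ZO-Adam and MEAZO share their best step size and that $\beta_1$ has no effect. Dbouk et al. (2026) report identical tuned step sizes in eight of their nine main LoRA settings, and almost no effect of $\beta_1$.

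One further check is heuristic. If the second moment of $\mathcal R$-AdaZO (Shu et al., 2025) is frozen at its mean, Definition 4.1 gives $a=\sigma=\sqrt{(1+\beta_1)/(1-\beta_1)}$. For $\beta_1=0.9$, its best step size should then be $4.36$ times smaller than that of ZO-Adam. The geometric mean of the nine reported ratios is about $4.3$.

## 6 Discussion and Future Work

Appendix A discusses related work. Our results say where gains over scalar methods must come from: a method has to change its probes, break the symmetry, use unbounded updates, or keep a memory that grows with the problem. Methods with adaptive, sparse or low-rank probes are outside our class.

The exponent $1/15$ is unlikely to be sharp. Only the one-step results reach the memory thresholds of Proposition 3.2, and the trajectory bound grows exponentially in $\tau$. The scalar twin is defined by Gaussian integrals, which we do not claim are cheap to evaluate in general.

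## Impact Statement

This work is theoretical. It may help practitioners avoid optimizer state that brings no benefit.

## References

- Banks, Moore, Vershynin, Verzelen, Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*.
- Chen et al. (2019). ZO-AdaMM: Zeroth-order adaptive momentum method for black-box optimization. *NeurIPS*.
- Compagnoni et al. (2025). Adaptive methods through the lens of SDEs. arXiv:2411.15958.
- Courtade, Fathi, Pananjady (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*
- Dbouk, Gazagnadou, Reisser, Louizos (2026). On adaptivity in zeroth-order optimization. arXiv:2605.03869.
- Hoy, Wang, Pan (2026). Matching accuracy, different geometry: Evolution strategies vs GRPO in LLM post-training. arXiv:2604.01499.
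- Hu, Lu (2023). Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory*.
- Joag-Dev, Proschan (1983). Negative association of random variables with applications. *Ann. Statist.*
- Kyo (2026). Breaking precision walls in first-, second-, and zeroth-order optimizers. arXiv:2611.10730.
- Lang et al. (2026). Powering up zeroth-order training via subspace gradient orthogonalization. arXiv:2602.17155.
- Ledoux, Nourdin, Peccati (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*
- Liu, Chen, Chen, Hong (2019). signSGD via zeroth-order oracle. *ICLR*.
- Malladi, Lyu, Panigrahi, Arora (2022). On the SDEs and scaling rules for adaptive gradient algorithms. arXiv:2205.10287.
- Malladi et al. (2023). Fine-tuning language models with just forward passes. *NeurIPS*.
- Marton (1996). A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*
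- Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.
- Otto, Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Shu et al. (2025). Refining adaptive zeroth-order optimization at ease. arXiv:2502.01014.
- Singh (2026). The loss does not see the basis, but Adam does. arXiv:2608.05136.
- Song et al. (2026). Zeroth-order optimization at the edge of stability. arXiv:2604.14669.
- Tang, Shpilevskiy, Lécuyer (2024). DP-AdamBC: Your DP-Adam is actually DP-SGD (unless you apply bias correction). *AAAI*.
- Xiao, Marshall, Agarwala, Paquette (2025). Exact risk curves of signSGD in high dimensions. *ICML*.
- Ye, Luo (2026). Why does adaptive zeroth-order optimization work? arXiv:2602.01627.
- Yue, Yang, Fang, Lin (2023). Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753.

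## A Related Work

### A.1 Adaptive Zeroth-Order Methods

The collapse of the second moment, and MEAZO itself, are due to Dbouk et al. (2026). Tang et al. (2024) found a similar collapse under privacy noise. Kyo (2026) models ZO-Adam with a shared second moment, and Song et al. (2026) analyze it on quadratics with a frozen preconditioner. Ye and Luo (2026) prove rates for scalar normalization under smoothness in a matrix norm. Trace-dependent rates appear in Malladi et al. (2023) and Yue et al. (2023). Hoy et al. (2026) split evolution strategies on quadratics into a signal and a diffusion. We know of no earlier trajectory-level equivalence for ZO-Adam on nonconvex losses, or for arbitrary ZO update rules.

### A.2 Diffusion Limits and Proof Techniques

Malladi et al. (2022) and Compagnoni et al. (2025) derive diffusions for particular first-order optimizers. Xiao et al. (2025) treat signSGD in high-dimensional regression. Singh (2026) characterizes memoryless equivariant first-order rules.

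Replacing a nonlinearity by its first Hermite coefficient plus noise is the idea behind Gaussian equivalence (Hu and Lu, 2023). Theorem 3.1 adapts the second moment method for planted models (Banks et al., 2018). Lemma B.3 uses Marton's (1996) sequential coupling. Lemma B.5 uses the Stein kernel construction of Courtade et al. (2019).

## B General Definitions and Lemmas

**Symmetry.** For $R$ Haar on $\mathcal G$, we have $\mathbb ER=0$, and $\mathbb E[RBR^\top]$ is block scalar with entries $\operatorname{tr}(B_{kk})/d_k$. Hence every matrix commuting with $\mathcal G$ is block scalar, and $\mathbb E\langle w,Rw\rangle^2\le1/d_*$ for unit $w$.

Let $\mathcal G_0\subset\mathcal G$ consist of the sign flips on entrywise blocks and the right rotations on spectral blocks. For $R$ Haar on $\mathcal G_0$ and fixed $y$, the vector $Ry$ is centered. Its covariance is $\operatorname{diag}(y_i^2)$ on entrywise blocks and $(y_ky_k^\top/n_k)\otimes I$ on spectral blocks. Therefore
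$$\operatorname{Cov}(Ry)\preceq\|y\|_\star^2I.\tag{1}$$

**Cited facts.** Haar measure on $SO(n)$, $n\ge3$, satisfies a log-Sobolev inequality with constant $C/n$ in the Frobenius metric (Meckes, 2019, Theorem 5.16). This gives the Poincaré inequality and sub-Gaussian bounds for Lipschitz functions with the same constant. It also gives $W_2^2(\mathbb Q,\mathrm{Haar})\le(C/n)\,\mathrm{KL}(\mathbb Q\|\mathrm{Haar})$ (Otto and Villani, 2000).

A *Stein kernel* of a centered vector $X$ is a matrix field $\mathsf T$ with $\mathbb E\langle X,\varphi(X)\rangle=\mathbb E\langle\mathsf T(X),\nabla\varphi(X)\rangle$ for smooth $\varphi$. Rescaling Proposition 3.1 of Ledoux et al. (2015) gives
$$W_2^2\big(X,\mathcal N(0,qI)\big)\le q^{-1}\,\mathbb E\|\mathsf T(X)-qI\|_F^2.\tag{2}$$

**Information bounds.** Cauchy–Schwarz, with the bound of squared Hellinger distance by KL, gives
$$|\mathbb E_{\mathbb Q}\varphi-\mathbb E_{\mathbb P}\varphi|^2\le2\,\mathrm{KL}(\mathbb Q\|\mathbb P)\,(\mathbb E_{\mathbb Q}\varphi^2+\mathbb E_{\mathbb P}\varphi^2).\tag{3}$$
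By Assumption 2.1, a finite difference is within $\frac\varepsilon2\|u\|_H^2$ of $\langle\nabla f,u\rangle$. This error has $L^2$ norm at most $\varepsilon\operatorname{tr}H\le1$.

Given any history, compare the next $n$ observations with the $\mathcal G$-invariant law under which the feedback is standard normal and independent of everything else. The chain rule gives
$$\mathrm{KL}\le n\,\big(2+\log(1/\nu)\big).\tag{4}$$
The same bound holds for $\mathbb P^x$ and $\mathbb P_G$. By data processing, any equivariant function of these observations is within the same divergence of an invariant law.

**Lemma B.1 (Overlaps).** Let $\|h\|\le1$, $\omega\ge d_*^{-1/2}+|h|_\infty^2$ and $\rho=\langle h,Rh\rangle$.

(i) If $R$ is Haar on $\mathcal G$, then $\mathbb Ee^{t\rho}\le e^{Ct^2/d_*}$ for $|t|\le c/\omega$.

(ii) If $R$ is Haar on $\mathcal G_0$, then $\mathbb Ee^{t\rho}\le e^{C\omega t^2}$ for all $t$.

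*Proof.* Blocks contribute independently. It suffices to treat one block and obtain an extra factor $\|h\|^2$ in the exponent.

(i) On an entrywise block, $\mathbb Ee^{t\rho}=\mathbb E\prod_i\cosh(th_ih_{\pi(i)})$ for a uniform permutation $\pi$. The variables $|h_{\pi(i)}|$ are negatively associated (Joag-Dev and Proschan, 1983), so this is at most the product of the expectations. Since $\cosh y\le1+y^2$ for $|y|\le1$, we get the bound $\exp(t^2\|h\|^4/d_k)$.

On an $m\times n$ block, first take $P,Q$ Haar on $O(m),O(n)$. A square Gaussian matrix $Z$ with polar factor $P$ satisfies $\mathbb E[Z\mid P]=\alpha_mP$, where $\alpha_m$ is its mean singular value. The second and fourth moments of a singular value are $m$ and $m(2m+1)$, so Hölder's inequality gives $\alpha_m^2\ge m/3$.

Let $s_i$ be the singular values of $h$, and put $t'=t/(\alpha_m\alpha_n)$. For $|t|\le\sqrt{d_k}/5$, Jensen's inequality gives
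$$\mathbb Ee^{t\rho}\le\mathbb E\exp\Big(t'\sum_{i,j}s_is_jZ_{ij}Z'_{ij}\Big)=\prod_{i,j}(1-t'^2s_i^2s_j^2)^{-1/2}\le e^{9t^2\|h\|^4/d_k}.$$
Restricting $Q$ to $SO(n)$ keeps $\mathbb E\rho=0$ and at most doubles the expectation of $e^{t\rho}-1-t\rho\ge0$. This at most doubles the exponent.

(ii) Sign flips give $\exp(t^2\sum_ih_i^4/2)$. On a spectral block, $\rho$ is a centered $\|h\|^2$-Lipschitz function on $SO(n_k)$, and $n_k\ge\sqrt{d_*}$. ∎

**Lemma B.2 (Likelihood ratios).** Let $G=(g_1,\dots,g_n)$, with the notation of Section 3. Let $\mathbb P_0$ be $\mathbb P_G$ with the probes redrawn independently. Then
$$\frac{d\mathbb P_G}{d\mathbb P_0}=1+\sum_j\frac{\Delta_j\langle g_j,u_j\rangle}{v_j}+L_G,\qquad\mathbb E_0[L_{RG}L_{R'G}]=\Gamma(R^{-1}R'),$$
where $\Gamma(R)=\prod_j(1-\rho_j)^{-1}-1-\sum_j\rho_j$ and $\rho_j=\langle h_j,Rh_j\rangle$. Moreover:

(i) If $R$ is Haar on $\mathcal G$ and $\lambda n\omega\le c$, then $\mathbb E\Gamma^2\le Cn^4\omega^2/d_*$.

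(ii) The average of $\mathbb P_{RG}$ over $R\in\mathcal G_0$ is within $C\lambda n\sqrt\omega$ of $\mathbb P_0$ in total variation.

*Proof.* By Mehler's formula, one observation has likelihood ratio
$$\sum_{l\ge0}\frac{\|h\|^l}{l!}\,\mathrm{He}_l\Big(\frac{\langle h,u\rangle}{\|h\|}\Big)\,\mathrm{He}_l\Big(\frac\Delta{\sqrt v}\Big).$$
Terms of different degree are orthogonal. The degree-$l$ terms for $g$ and $Rg$ have inner product $\rho^l$. Multiplying over observations gives the identities.

Let $Y=\sum_j|\rho_j|$. Since $|\rho_j|\le1/(1+\nu^2)$, convexity gives $(1-|\rho_j|)^{-1}\le e^{\lambda|\rho_j|}$. Treating $Y\le\frac12$ and $Y>\frac12$ separately yields $|\Gamma|\le4Y^2e^{\lambda Y}$. By Jensen's inequality, for $p=1,2$,
$$\mathbb E|\Gamma|^p\le4^pn^{2p}\max_j\mathbb E\big[\rho_j^{2p}e^{p\lambda n|\rho_j|}\big].$$

For (i), apply Lemma B.1(i) with $t=c/\omega$ to get $\mathbb E\cosh(t\rho_j)-1\le C/(\omega^2d_*)$. Then use $y^4e^{|y|/2}\le C(\cosh y-1)$ with $y=t\rho_j$.

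For (ii), we may assume $\lambda n\sqrt\omega\le1$. Averaging removes the linear term, so the $\chi^2$ divergence equals $\mathbb E\Gamma$. This is at most $Cn^2\omega$ by Lemma B.1(ii). ∎

**Lemma B.3 (Transport).** Suppose $\|D\|_\star\le K$ and the law of $D$ is within KL divergence $\kappa$ of a $\mathcal G_0$-invariant law. Then $D$ can be coupled with a vector $\bar D$, whose law is the $\mathcal G_0$-symmetrization of that of $D$, so that for every $B\succeq0$,
$$\mathbb E\|D-\bar D\|_B^2\le CK^2\big(\kappa\|B\|_{\rm op}+\sqrt\kappa\,\|B\|_F\big).$$
In particular, for unit $w$,
$$\mathbb E\langle w,D\rangle^2\le CK^2(1+\kappa),\qquad\mathbb E\|D\|_H^2\le CK^2(1+\kappa)/\eta.\tag{5}$$

*Proof.* Take $R$ Haar on $\mathcal G_0$ and independent of $D$, and put $Y=R^{-1}D$. Given $R$, the law of $Y$ is within $\kappa$ of the same invariant law. Hence the mutual information satisfies $I(R;Y)\le\kappa$.

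Reveal $Y$, and then the factors of $R$ one at a time. Let $\kappa_i$ be the divergence from Haar measure of the conditional law of factor $i$. The chain rule gives $\sum_i\mathbb E\kappa_i\le\kappa$. Couple each factor optimally with a conditionally Haar factor. The new factors form a Haar element $R'$ independent of $Y$. Put $\bar D=R'Y$.

On a spectral block, the transport inequality bounds the expected squared error by $K^2n_k\cdot C\,\mathbb E\kappa_i/n_k$.

For a sign with conditional mean $a_i$, Pinsker's inequality gives $a_i^2\le2\kappa_i$. The error in coordinate $i$ is $a_iY_i$ plus a martingale difference of conditional variance at most $2K^2|a_i|$. The first parts have expected squared norm at most $2K^2\kappa$. The martingale differences are orthogonal, so they contribute at most
$$2K^2\sum_iB_{ii}\,\mathbb E|a_i|\le2K^2\|B\|_F\sqrt{2\kappa}.$$
This proves the first claim. Combining it with (1) for $B=ww^\top$ and $B=H$ gives (5). ∎

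**Lemma B.4 (Short sums).** Let $D_1,\dots,D_J$ be adapted to a filtration. Suppose each satisfies the hypotheses of Lemma B.3 conditionally on the past. Then
$$\Big(\mathbb E\Big\|\eta\sum_jD_j\Big\|_H^2\Big)^{1/2}\le CK\sqrt{1+\kappa}\,\big(\eta J+\sqrt{\eta J}\big).$$

*Proof.* The first bound in (5) controls the conditional means. The second controls the remaining martingale differences. ∎

**Lemma B.5 (Dimension-free central limit theorem).** Let $D_1,\dots,D_N$ be i.i.d. and $\mathcal G$-invariant, with $\|D_j\|_\star\le K$ and covariance $\Sigma_D$. They can be coupled with $W\sim\mathcal N(0,I)$ so that
$$\mathbb E\Big\|N^{-1/2}\sum_jD_j-\Sigma_D^{1/2}W\Big\|_H^2\le\frac{CK^2\operatorname{tr}H}{\sqrt N}.$$

*Proof.* Write $D_j=R_jY_j$, with $Y_j$ distributed as $D_j$ and $R_j$ independent and Haar on $\mathcal G_0$. Given all $Y_j$, the entrywise coordinates and the spectral blocks are independent, so we may couple them separately. Let $q$ be the scalar of $\Sigma_D$ on the block in question. We may assume $q>0$.

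For an entrywise coordinate $i$, embed the steps $\pm|Y_{j,i}|/\sqrt N$ in a Brownian motion $\mathsf B$ by successive exit times. Their sum $\mathsf t$ has mean $q$ and variance at most $2K^4/N$. Hence
$$\mathbb E(\mathsf B_{\mathsf t}-\mathsf B_q)^2=\mathbb E|\mathsf t-q|\le2K^2/\sqrt N.$$

For a spectral block, let $X_j$ and $Y_j$ now denote the restrictions of $D_j$ and $Y_j$ to the block. Given $Y_j$, the vector $X_j$ is centered and has Poincaré constant at most $CK^2$. Thus
$$|\mathbb E\langle X_j,\varphi(X_j)\rangle|\le CK\|Y_j\|\,\big(\mathbb E\|\nabla\varphi(X_j)\|_F^2\big)^{1/2}.$$
The Riesz representation theorem gives a Stein kernel $\mathsf T_j$ with $\mathbb E\|\mathsf T_j\|_F^2\le CK^2\|Y_j\|^2$. Its mean is $\Sigma_j=\operatorname{Cov}(X_j\mid Y_j)$.

The conditional expectation of $N^{-1}\sum_j\mathsf T_j$ given the normalized sum is a Stein kernel for that sum. By (2), the conditional squared distance to $\mathcal N(0,qI)$ is at most
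$$q^{-1}\Big(\Big\|N^{-1}\sum_j\Sigma_j-qI\Big\|_F^2+CK^2N^{-2}\sum_j\|Y_j\|^2\Big).$$
We have $\mathbb E\Sigma_j=qI$, $\mathbb E\|Y_j\|^2=qd_k$ and, by (1), $\|\Sigma_j\|_F^2\le K^2\|Y_j\|^2$. The display therefore has expectation at most $CK^2d_k/N$.

Finally, apply one independent Haar element of $\mathcal G$ to all $D_j$ and to $W$. This preserves both marginals. It makes the second moment matrix of the error block scalar, with entries at most $CK^2/\sqrt N$. ∎

## C Omitted Proofs and Derivations

### C.1 Proof of Theorem 3.1

Use the expansion of Lemma B.2. The constant term contributes $\mathbb E_0\Phi$, which is invariant and hence zero. The linear term contributes the sum in the theorem.

Let $w$ be a unit vector. By equivariance, $\mathbb E_0[\langle w,\Phi\rangle L_G]=\mathbb E_0[\langle Rw,\Phi\rangle L_{RG}]$ for every $R\in\mathcal G$. Average over Haar $R$ and apply Cauchy–Schwarz twice:
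$$\begin{aligned}
\big(\mathbb E_0[\langle w,\Phi\rangle L_G]\big)^2&\le\mathbb E_0\|\Phi\|^2\cdot\mathbb E_0\big\|\mathbb E_R[L_{RG}\,Rw]\big\|^2\\
&\le K^2d\;\mathbb E_R\big[\langle w,Rw\rangle\,\Gamma(R)\big]\\
&\le K^2d\cdot d_*^{-1/2}\cdot CM^2\omega\,d_*^{-1/2}.
\end{aligned}$$
The last step uses Lemma B.2(i). ∎

### C.2 Proof of Proposition 3.2

(a) Let $\varphi(g)=\mathbb E_G\Phi$, defined for all $g\in\mathbb R^d$, so that $\varphi(Rg)=R\varphi(g)$. Given the $M\times d$ probe matrix $U$, the feedback is $\mathcal N(Ug,\nu^2I)$. Differentiating this density bounds the third derivative of $\varphi_i$ along a unit vector $w$ by
$$CK\,\mathbb E\|Uw\|^3/\nu^3\le CKM^{3/2}/\nu^3=:L_3.$$

Let $k$ minimize $|g_k|$, and fix $i\ne k$. View $\varphi_i$ as a function $\phi(p,q)$ of coordinates $i$ and $k$. It is odd in $p$ and even in $q$. Hence $\phi(p,q)=p\,\bar\phi(p,q)$, where
$$\bar\phi(p,q)=\int_0^1\partial_p\phi(tp,q)\,dt=\bar\phi(0,0)+O\big(L_3(p^2+q^2)\big).$$
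By the transposition symmetry, $\alpha=\bar\phi(g_k,g_i)$ is the average of $\partial_k\varphi_k$ as coordinate $k$ moves from $0$ to $g_k$. So $\alpha$ does not depend on $i$, and $\varphi_k(g)=\alpha g_k$. Finally,
$$\varphi_i(g)=g_i\,\bar\phi(g_i,g_k)=g_i\big(\alpha+O(L_3g_i^2)\big).$$

(b) Let $Y=M^{-1}\sum_j\Delta_ju_j$, which has mean $g$.

In the entrywise case, let half the entries of $g$ equal $\sqrt{2/(5d)}$ and the others twice that. Take $\Phi=\operatorname{sign}(Y)$. By Chebyshev's inequality, each sign is wrong with probability at most $8d/M$. The all-ones vector is at distance $\sqrt{d/10}$ from $\mathbb Rg$, so a large $C$ suffices.

In the $n\times n$ case, let $g$ have singular values $2/\sqrt5$ and $1/\sqrt5$. Let $\Phi$ be $\sqrt n$ times the sum of the outer products of the top two singular pairs of $Y$. Given the feedback, $Y$ is $\big(\sum_j\Delta_j^2/(2M)\big)g$ plus a centered Gaussian matrix with covariance at most $M^{-2}\sum_j\Delta_j^2\cdot I$. Hence $\mathbb E\|Y-g\|_{\rm op}\le C\sqrt{n/M}$.

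The two singular values of $g$ are separated from each other and from zero. The Davis–Kahan theorem therefore gives
$$\|\Phi/\sqrt n-\operatorname{polar}(g)\|_F\le C\|Y-g\|_{\rm op},$$
where $\operatorname{polar}(g)$ is the rank-two polar factor. That factor is at distance $1/\sqrt5$ from $\mathbb Rg$. Taking $M$ to be a large multiple of $n=\sqrt d$ completes the proof. ∎

### C.3 Proof of Proposition 4.2

Under $\mathbb P_0^x$, the updates are centered, jointly invariant, and independent at lags of $M$ or more. So $\Sigma$ is block scalar, $\Sigma\preceq2MK^2I$, and
$$\Big\|\operatorname{Cov}\Big(\sum_{t=1}^n\Phi_t\Big)-n\Sigma\Big\|_{\rm op}\le M^2K^2\qquad(n\ge M).\tag{6}$$
The bound on $b$ follows from $\|A_j\|_{\rm op}\le K$.

Let $Z=\sum_i\psi_x(\Delta_i)u_i$, summed over the $n+M-1$ observations used by $\Phi_1,\dots,\Phi_n$. Then
$$\mathbb E^x_0\Big[\sum_t\Phi_tZ^\top\Big]=n\,\mathbb E\psi_x^2,\qquad\mathbb E_0^x[ZZ^\top]=(n+M-1)\,\mathbb E\psi_x^2.$$
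Apply Cauchy–Schwarz on each block and let $n\to\infty$. This gives $\Sigma\succeq\mathbb E\psi_x^2$.

Next, $b(x)=\sum_j\mathbb E^x[A_j(s)u_j]$. Given the minibatches and $s$, the probe $u_j$ has mean $\Delta_jg_j/v_j$ and covariance at most $I$. So $\mathbb E^x\langle w,A_ju_j\rangle^2\le2K^2$ for unit $w$. On one window, $\mathrm{KL}(\mathbb P^x\|\mathbb P^y)\le M\|x-y\|_H^2/(2\nu^2)$. By (3), $b$ has Lipschitz constant at most $2KM^{3/2}/\nu$.

Each scalar $\Sigma_k$ depends on $x$ only through the density $\pi_x$ of $\Delta$. For any density $\pi$, it is the integral of a fixed bounded function against $\pi^{\otimes(2M-1)}$, and it lies in $[0,2MK^2]$.

Move $\sqrt\pi$ along the great circle in $L^2$ through $\sqrt{\pi_x}$ and $\sqrt{\pi_y}$. Then $\Sigma_k$ is a nonnegative trigonometric polynomial of degree less than $4M$. Bernstein's inequality gives $|\Sigma_k''|\le32M^3K^2$. Nonnegativity gives $|\Sigma_k'|^2\le2\Sigma_k\sup|\Sigma_k''|$. So $\sqrt{\Sigma_k}$ is $4KM^{3/2}$-Lipschitz in the angle. The angle between the two points is at most
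$$\tfrac\pi2\,\mathrm{KL}(\pi_x\|\pi_y)^{1/2}\le1.2\,\|x-y\|_H/\nu.\qquad∎$$

### C.4 Proof of Theorem 4.3

Here $\lesssim$ hides a factor $S^C$, and the *size* of a random vector $Y$ is $(\mathbb E\|Y\|_H^2)^{1/2}$. Put
$$n=2M\lceil\gamma^{-1/15}\rceil,\qquad N=n^4,\qquad\ell=nN,\qquad\mathsf h=\eta\ell.$$
Then $\gamma\lesssim n^{-15}$ and $1/n\le\gamma^{1/15}$. Divide time into *segments* of $n$ steps and *epochs* of $N$ segments. Write $\bar x$ for the iterate at the start of the current epoch. All auxiliary variables below are drawn with fresh randomness, so they do not change the law of the run.

**Step 1: Boundary terms.** Let $D_j$ be the sum of the last $n-M$ updates $\Phi_t$ in segment $j$. It is an equivariant function of that segment's observations, and $\|D_j\|_\star\le nK$.

The sums of the first $M$ updates of each segment use disjoint stretches of at most $2M$ observations. By (4) and Lemma B.4, their total contribution has size $\lesssim n^{-1/2}$. The remainders $r_t$ contribute size at most $\tau\delta$.

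**Step 2: Freezing the iterate.** By (4) and (5), $\mathbb E\|\Phi_t+r_t\|_H^2\lesssim1/\eta$. Hence, within an epoch,
$$\mathbb E\|x_t-\bar x\|_H^2\lesssim\ell^2\eta.\tag{7}$$
Let $\kappa_j$ be the divergence from $\mathbb P^{\bar x}$ of the conditional law of segment $j$, minibatches included, given its past. Under both laws the feedback is conditionally Gaussian with variance $\nu^2$. The chain rule and (7) give
$$\mathbb E\kappa_j\lesssim n\big(\ell^2\eta+(\varepsilon\operatorname{tr}H)^2\big)\lesssim n\ell^2\gamma.$$

**Step 3: Drift.** By (4) and (5), $\mathbb E\langle w,D_j\rangle^2\lesssim n^3$ under both laws, for every unit $w$. By (3), the two means of $D_j$ differ in norm by $\lesssim n^{3/2}\sqrt{\kappa_j}$.

Under $\mathbb P^{\bar x}$, condition on the minibatches and apply Theorem 3.1. Its error is $\lesssim\sqrt{\omega d/d_*}$. This bound also holds when $\lambda M\omega>c$, because both terms in the theorem then have norm $\lesssim1\lesssim\sqrt\omega$. Averaging the linear term over the minibatches gives $b(\bar x)$, and $\mathbb E[\omega d/d_*]\lesssim\gamma$.

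Therefore $\mathbb E[D_j\mid\text{past}]-nb(\bar x)$ has size $\lesssim n^2\ell\sqrt\gamma+1$. Multiplying by $\eta$ and summing over at most $T/n$ segments gives size
$$\lesssim n\ell\sqrt\gamma+1/n\lesssim1/n.$$

**Step 4: Symmetrizing the noise.** Conditionally on the past, Lemma B.3 couples $D_j$ with its symmetrization $\bar D_j$, at squared cost $\lesssim n^2\big(n+\sqrt{n/\eta}\big)$.

Let $D'_j$ have the law of the same sum under $\mathbb P_0^{\bar x}$. By Pinsker's inequality and Lemma B.2(ii), the conditional laws of $\bar D_j$ and $D_j'$ have expected total variation distance
$$\lesssim\sqrt n\,\ell\sqrt\gamma+n^{3/2}\sqrt\gamma\lesssim\sqrt n\,\ell\sqrt\gamma.$$
Couple them maximally. Both laws are $\mathcal G_0$-invariant, and so are the two conditional laws on the event of disagreement. By (1), the squared cost is at most $4n^2K^2/\eta$ times the total variation distance.

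The vectors $D_j-\mathbb E[D_j\mid\text{past}]-D'_j$ are martingale differences. Their total contribution has squared size
$$\lesssim\eta^2\,\frac Tn\,n^2\Big(n+\sqrt{n/\eta}+\frac{\sqrt n\,\ell\sqrt\gamma}\eta\Big)\lesssim n^{13/2}\sqrt\gamma\lesssim\frac1n.$$

**Step 5: Gaussian noise.** Given the past at the start of epoch $I$, its $N$ vectors $D_j'$ are i.i.d. and $\mathcal G$-invariant. By (6), the square root of their covariance is within $\lesssim1$ of $\sqrt n\,\Sigma(\bar x)^{1/2}$. Lemma B.5 gives a standard Gaussian $W_I$, independent of that past, with
$$\mathbb E\Big\|\sum_jD'_j-\sqrt\ell\,\Sigma(\bar x)^{1/2}W_I\Big\|_H^2\lesssim\frac N\eta\Big(\frac{n^2}{\sqrt N}+1\Big)\lesssim\frac N\eta.$$
These errors are martingale differences across epochs. Their total contribution has squared size $\lesssim\eta^2(T/\ell)N/\eta\lesssim1/n$.

Combining Steps 1 to 5, for $J\ell\le T$,
$$x_{J\ell}=x_0-\sum_{I<J}\Big(\mathsf h\,b(x_{I\ell})+\sqrt{\eta\mathsf h}\,\Sigma(x_{I\ell})^{1/2}W_I\Big)+\mathcal E_J,\qquad\mathbb E\|\mathcal E_J\|_H^2\lesssim\frac1n.\tag{8}$$

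**Step 6: Comparison with the diffusion.** Build a Brownian motion whose increments over the epochs are $-\sqrt{\mathsf h}\,W_I$. Since $\eta\operatorname{tr}H\le1$, replacing $b,\Sigma^{1/2}$ by $\tilde b,\tilde\sigma$ in (8) adds an error of size at most $2\tau\varrho$.

Within an epoch, $X$ moves by size $\lesssim\sqrt{\mathsf h}$. So $X_{J\mathsf h}$ satisfies the same recursion with an error of size $\lesssim\Lambda\sqrt{\mathsf h}$. Let $a_J$ be the size of $x_{J\ell}-X_{J\mathsf h}$. Then
$$a_J\le E+\Lambda\mathsf h\sum_{I<J}a_I+\Lambda\Big(\mathsf h\sum_{I<J}a_I^2\Big)^{1/2},\qquad E=S^C(1+\Lambda)n^{-1/2}+2\tau\varrho.$$
Induction gives $a_J\le2E\exp\big((4\Lambda+8\Lambda^2)J\mathsf h\big)$. Times inside an epoch are covered by (7), since $\ell^2\eta\lesssim1/n$. ∎

### C.5 Proof of Theorem 4.4

**Scalar methods as symmetric rules.** View each block as a $1\times d_k$ spectral block, so that $\mu=0$. Setting the update on block $k$ to zero when $\|u_{t,k}\|>2\sqrt{d_k}$ gives a symmetric rule with bound $2\sup\|c_t\|_{\rm op}$. The discarded part is a remainder with $\delta^2\le C\sup\|c_t\|_{\rm op}^2\,d\,e^{-cd_*}$. Up to factors $1-O(e^{-cd_*})$, the drift is $\mathbb E^x[c_tu_t]$ and the noise is $\mathbb E^x[c_t^2]$.

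**Construction.** Let $p\ge M$ and $n=p+M-1$. For $n$ observations with scalar part $s$, let $\Psi$ be the sum of the $p$ updates that they determine. Define the block scalar matrices
$$a_i(s)=\mathbb E_U[\Psi u_i^\top],\qquad\bar a(s)^2=\frac1n\Big(\mathbb E_U[\Psi\Psi^\top]-\sum_{i=1}^na_i(s)^2\Big).$$
The second is nonnegative by Bessel's inequality. Also $\|a_i\|_{\rm op}\le MK$ and $\bar a^2\preceq2MK^2I$, because for fixed $s$ the updates are centered and independent at lags of $M$ or more.

The twin stays still for its first $n$ steps. After that, it lists its last $n$ feedback values with fresh seeds. It draws a uniform position $I$ and swaps the newest value into that position, obtaining $s$. It then uses
$$c_t=\frac np\big(a_I(s)\pm\bar a(s)\big),$$
with an independent fair sign.

**Coefficients.** Observations are exchangeable under $\mathbb P^x$. Therefore
$$\mathbb E^x[c_tu_t]=\frac1p\sum_i\mathbb E^x[a_i(s)u_i]=b(x),\qquad\mathbb E^x[c_t^2]=\frac n{p^2}\,\mathbb E_0^x[\Psi\Psi^\top]=\Sigma(x)+O\Big(\frac{M^2K^2}p\Big),$$
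where the last step uses (6).

Apply Theorem 4.3 to both runs with $\tilde b=b$, $\tilde\sigma=\Sigma^{1/2}$ and $\Lambda=5S^{7/2}$. For the twin, $\varrho^2\le S^C(1/p+e^{-cd_*})$, and its parameter $\gamma$ is at most $S^C$ times that of the rule. Choose $p$ large, and then $\gamma_0$ small. Gluing the two couplings along $X$ proves the theorem. ∎

### C.6 Proof of Proposition 4.5

Let $\nu_k=2^{-k}\nu$ for $0\le k\le k_0=\lceil\log_2d\rceil$. For the analysis only, add independent Gaussian noises of levels $\nu_k$ to each exact finite difference. Let $\Phi_t^{(k)}$ be the update computed from the values at level $k$. The exact update is
$$\Phi_t=\Phi_t^{(0)}+\sum_{k<k_0}\big(\Phi_t^{(k+1)}-\Phi_t^{(k)}\big)+\big(\Phi_t-\Phi_t^{(k_0)}\big).$$
Put $L=\log(2dM/\nu)$ and $K'=CKL^2$. By the Lipschitz hypothesis, the last term has Euclidean $L^2$ norm at most $\sqrt d\,K'\nu_{k_0}\le K'\nu$.

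By Gaussian tail bounds, the $k$-th difference has $\star$-norm at most $K'\nu_k$ except with probability $(\nu/d)^{10}$. Set it to zero when it exceeds this bound. The discarded parts have total Euclidean $L^2$ norm at most $CK\nu$.

The truncated difference is an equivariant function of $M$ observations, each carrying two noisy feedback values. The argument for (4) bounds its conditional divergence from an invariant law by $CML$. Split the times into $M$ residue classes, so that the windows within each class are disjoint. Lemma B.4 then bounds the size of its cumulative contribution by $CMK'\nu_k\sqrt{ML}\,\tau$.

Sum over $k$. The run is now a run with noise level $\nu$ and an additional remainder. The partial sums of this remainder, multiplied by $\eta$, have size at most $\nu(2MK\tau L)^C$. By (5), each of its terms has squared size at most $(2MKL)^C/\eta$.

Appendix C.4 uses the remainder only through these two bounds, in Steps 1 and 2. It also uses that $x_t$ is a function of earlier minibatches and observations, which remains true. ∎

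### C.7 Proofs of Corollaries 4.6 and 4.7

**Coefficients of Adam and MEAZO.** Under $\mathbb P_0^x$, let $y_t=\Delta_tu_{t,1}$. The first coordinate of truncated Adam is
$$\frac{\sum_{j<M}w_jy_{t-j}}{\sqrt{V_t}+\zeta},\qquad w_j=(1-\beta_1)\beta_1^j,\qquad V_t=(1-\beta_2)\sum_{j<M}\beta_2^jy_{t-j}^2.$$
Put $\Xi=\sum_{j<M}w_j/(\sqrt{V_j}+\zeta)$ and $g=\nabla f(x;\xi_0)$. Each $V_t$ is even in every probe, so all cross terms in Definition 4.1 vanish. This leaves
$$b=\mathbb E_0^x\Big[\frac{y_0^2\,\Xi\,g}{\|g\|^2+\nu^2}\Big],\qquad\Sigma=\mathbb E_0^x[y_0^2\,\Xi^2]\,I.$$
For MEAZO, the same formulas hold with $\beta_1=0$ and $y_t=\Delta_t$, up to the factors in Appendix C.5.

Let $\bar v=\mathbb E\|g\|^2+\nu^2$, and take $\beta_2\ge\beta_1$. We have $\|V_j-\bar v\|_{L^2}\le C(\sqrt{1-\beta_2}+\beta_2^M)$. Hence
$$\Big\|\Xi-\frac1{\sqrt{\bar v}+\zeta}\Big\|_{L^4}\le C\zeta^{-2}\big((1-\beta_2)^{1/4}+\beta_2^{M/2}\big).$$
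By Hölder's inequality, the coefficients $b$ and $\Sigma^{1/2}$ of both methods are within a constant multiple of this bound of
$$\tilde b=\frac{\nabla F}{\sqrt{\bar v}+\zeta},\qquad\tilde\sigma=\frac{\sqrt{\bar v}}{\sqrt{\bar v}+\zeta}\,I,\tag{9}$$
uniformly in $x$ and $\nu$. Both $\nabla F$ and $\sqrt{\bar v}$ are $1$-Lipschitz in $\|\cdot\|_H$, and $\|\nabla F\|\le\sqrt{\bar v}$. So the coefficients (9) are $2/(\nu+\zeta)$-Lipschitz.

**Proof of Corollary 4.6.** Given any $\xi$, we have $\Delta\sim\mathcal N(0,v)$. So $\psi_x$ and $\Sigma$ depend only on $v$, and $\alpha=\mathbb E[\psi_x\Delta]/v$. Cauchy–Schwarz and Proposition 4.2 give $\alpha^2v\le\mathbb E\psi_x^2\le\sigma^2$. This proves (a).

Under scale invariance, $a$ and $\sigma$ do not depend on $v$. The diffusion of the rule is then
$$dX=-a\,\frac{\nabla F}{\sqrt v}\,ds+\sqrt\eta\,\sigma\,dW.$$
Put $k=\sigma^2/a$, and regard MEAZO with step size $k\eta$ as a rule with step size $\eta$. In (9), choose $\zeta$ small, then $\beta_2$ close to $1$, then $M$ large. Its coefficients become arbitrarily close to $k\nabla F/\sqrt v$ and $kI$, which are $2k/\nu$-Lipschitz.

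Let $X'$ be the diffusion with these coefficients. Since $k\cdot\mathrm{eff}=a$ and $k^2\cdot\mathrm{eff}=\sigma^2$, the process $s\mapsto X'_{\mathrm{eff}\cdot s}$ has the law of $X$. Applying Theorem 4.3 to both runs proves (b).

For the table, both rules have $\sigma=1$ and $A_1=\operatorname{sign}(\Delta)\,q$, so $a=q\sqrt{2/\pi}$. For the sign rule, $q=\mathbb E|u_1|=\sqrt{2/\pi}$. For the polar rule, $q=\alpha_n/\sqrt n$, which tends to $8/(3\pi)$ by the quarter-circle law. ∎

**Proof of Corollary 4.7.** Treat all parameters of ZO-Adam as one entrywise block. Take $\beta_2\ge\max(\beta_1,\frac12)$. By Cauchy–Schwarz, each coordinate of the update is bounded by a constant $K(\beta_1,\beta_2)$.

Truncating the averages at $M$ steps and dropping the bias correction changes a coordinate by
$$O_{\beta_1,\beta_2,\zeta}\big(\sqrt{V''}+\beta_2^M\big)\qquad(t\ge M).$$
Here $V''$ is the discarded part of the second moment, and $\mathbb EV''\le C\beta_2^M$. A window $M=O_{\beta_1,\beta_2,\zeta}(\log d)$ therefore gives $\delta\le1/d$. The same argument applies to MEAZO, viewed as in Appendix C.5.

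Since $\zeta>0$, both rules satisfy the hypothesis of Proposition 4.5 with a constant independent of $d$. Apply that proposition to each, with the coefficients (9), $\Lambda=2/\zeta$ and $\nu=d^{-c_1}$. For $c_1>0$ small enough in terms of $c_0$, both $S^C\gamma^{1/15}$ and the additional term tend to zero. What remains is $\varrho^2\le C\zeta^{-4}\sqrt{1-\beta_2}+o(1)$. Gluing the two couplings completes the proof. ∎
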